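# THE HEAVY-BALL METHOD WITH A MULTI-STEP INERTIAL TECHNIQUE: SHARP ORDERS OF ACCELERATION FOR STRONGLY MONOTONE POTENTIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*In this paper, we determine how much multi-step inertia with constant parameters accelerates the projected heavy-ball method for variational inequalities whose operator is potential, strongly monotone and Lipschitz continuous, with condition number $\kappa$. One inertial step is known to leave the complexity at order $\kappa$. We prove that two steps reduce it to $\kappa^{3/5}$ and three steps to $\kappa^{1/2}$, on every closed convex set. Neither order can be improved, even for unconstrained problems in the plane. For unconstrained problems in an infinite-dimensional Hilbert space, the best worst-case convergence factor with two steps is $1-\big((128/27)^{1/5}+o(1)\big)\kappa^{-3/5}$.*

**Keywords:** Heavy-ball method; multi-step inertial; variational inequality; potential operator; acceleration.

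**MSC2020:** 47J20, 47J25, 65K15, 90C25.

## 1. Introduction

This paper concerns the speed that inertial terms can add to projection methods for the variational inequality problem (VIP) in a real Hilbert space $H$.

Given a nonempty closed convex set $C\subset H$ and an operator $F\colon C\to H$, the VIP asks for a point $x^*\in C$ with

$$\langle Fx^*,y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$

When $F$ is the gradient of a convex function, (1) describes the minimizers of that function on $C$. Such potential problems arise in contact mechanics and in symmetric traffic models (see [5]). If $F$ is also $\mu$-strongly monotone and $L$-Lipschitz continuous, the difficulty of (1) is measured by $\kappa=L/\mu$. We say that a method has complexity $T$ if its error decays like $(1-1/T)^n$.

For these problems the gradient projection method $y_{n+1}=P_C(y_n-\tau Fy_n)$ has complexity of order $\kappa$. A common attempt to speed up such a method is to add the inertial term $\theta(y_n-y_{n-1})$ of Polyak [16] (see also [1]). Polyak also mentioned the use of several past iterates. Multi-step schemes were analyzed in [11], and Poon and Liang [17] gave examples in which a second inertial step helps.

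Motivated by [17], Pitea, Long, Thang and Nghia [14] combined the extragradient method [9] with the two-step inertial point

$$t_n=y_n+\theta(y_n-y_{n-1})+\beta(y_{n-1}-y_{n-2}).$$

They obtained weak convergence for a class of quasimonotone problems, but their theorem does not say what the second step gains. They also stressed the advantage of methods that need $F$ only on $C$, although $t_n$ may leave $C$. Both points lead to the scheme

$$y_{n+1}=P_C\Big(y_n+\sum_{j=1}^k\theta_j(y_{n+1-j}-y_{n-j})-\tau Fy_n\Big).\tag{2}$$

It evaluates $F$ only at feasible points, and any gain over gradient projection is due to inertia alone.

Let us recall what is known for $C=H$ and constant parameters. For $k=1$, (2) is the heavy-ball method. It has the optimal complexity $\sqrt\kappa$ for linear $F$, so further inertial steps cannot improve the order on linear problems. For nonlinear $F$, Lessard, Recht and Packard [10] showed that Polyak's parameters can produce a cycle. Goujaud, Taylor and Dieuleveut [6] proved that no parameters improve the order $\kappa$, and Hernanz [8] found the best convergence factor, $1-(8+o(1))/\kappa$. With a Lipschitz Hessian and a bounded initial error, the order $\kappa^{3/4}$ is obtained in [7]. Other discretizations of the heavy-ball equation are studied in [13].

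The order $\sqrt\kappa$ is attained by Nesterov's method [12], by its variants with feasible evaluation points [2], and by the triple momentum method [20], whose factor $1-\kappa^{-1/2}$ is optimal [4]. These methods evaluate $F$ along an auxiliary sequence. This creates a difference of consecutive gradients, to which their advantage over the heavy-ball method has been attributed [18].

We show that inertia alone suffices, and we find the order of complexity of (2) for every $k\ge2$. For constant parameters and potential, strongly monotone, Lipschitz continuous operators, the results are as follows.

- On every closed convex set, two steps give complexity $O(\kappa^{3/5})$ and three steps give $O(\sqrt\kappa)$ (Theorem 3.1). The three-step method is simply
$$y_{n+1}=P_C\Big(y_n+\frac{1-\kappa^{-1/2}}{3}(y_n-y_{n-3})-\frac1{3L}Fy_n\Big).$$
- For $C=H$ and $\dim H\ge2$, no two-step parameters improve the exponent $3/5$. In infinite dimensions the exact leading constant is $(128/27)^{1/5}$ (Theorem 3.2).
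- For $C=H$ and $k\ge3$, the factor $(1+b_k/\sqrt\kappa)^{-1}$ is attained, where $b_3=2/\sqrt5\approx0.894$ and $b_k\to1$ exponentially fast. The limit $1$ is optimal in infinite dimensions (Theorem 3.3).
- For $C=H$ and $\dim H\ge2$, nonnegative limiting coefficients $a_1,\dots,a_k$ with sum $1$ and $a_1>0$ allow acceleration exactly when $\sum_j j(j-2)a_j\ge0$ (Theorem 3.4). This explains the role of the third step.

Sect. 2 collects the definitions and auxiliary facts. Sect. 3 contains the algorithm and its analysis, and Sect. 4 gives the conclusions.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$.

**Lemma 2.1** ([3]). *For $x\in H$ and $z\in C$, we have $z=P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$. Moreover, $P_C$ is nonexpansive and is the gradient of a convex function.*

**Definition 2.1.** A continuous operator $F\colon C\to H$ is called:

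(i) *$L$-Lipschitz continuous* if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in C$;

(ii) *$\mu$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in C$;

(iii) *potential* if there is $f\colon C\to\mathbb R$ with $f(x)-f(y)=\int_0^1\langle F(y+s(x-y)),x-y\rangle\,ds$ for all $x,y\in C$.

If all three properties hold with $\mu>0$, then (1) has a unique solution $x^*$, and

$$\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle Fy,x-y\rangle\le\frac L2\|x-y\|^2\quad(x,y\in C).\tag{3}$$

Consequently $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ on $C$, and

$$f(x)-f(x')\le\langle Fy,x-x'\rangle+\frac L2\|x-y\|^2\quad(x,x',y\in C).\tag{4}$$

Let $\mathcal S$ be the class of convex functions $\phi\colon H\to\mathbb R$ with nonexpansive gradient, $\phi(0)=0$ and $\nabla\phi(0)=0$.

**Lemma 2.2** ([3, 12]). (i) *Let $0<\mu<L$. An operator $F\colon H\to H$ with $F0=0$ has the three properties above if and only if $F=\mu I+(L-\mu)\nabla\phi$ for some $\phi\in\mathcal S$.*

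(ii) *For $\phi\in\mathcal S$ and $x,y\in H$,*

$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{5}$$

(iii) *If $\psi\colon H\to\mathbb R$ is convex and continuous, then $\phi(y)=\min_v\{\psi(v)+\frac12\|y-v\|^2\}$ is convex with nonexpansive gradient, and $\nabla\phi(u+v)=u$ whenever $u\in\partial\psi(v)$.*

The next lemma is a form of smooth convex interpolation (compare [19]).

**Lemma 2.3.** *Let $u_n,v_n\in H$ and $\alpha_n\ge0$ satisfy $u_n\to0$, $\alpha_n\to0$ and*

$$\langle u_m,v_n\rangle-\alpha_m\le\langle u_n,v_n\rangle-\alpha_n\quad\text{for all }m,n\ge0.\tag{6}$$

*Then there is $\phi\in\mathcal S$ with $\nabla\phi(u_n+v_n)=u_n$ for all $n\ge0$.*

*Proof.* The function $\psi(v)=\sup_m\{\langle u_m,v\rangle-\alpha_m\}$ is convex and Lipschitz continuous, and $\psi\ge0=\psi(0)$. By (6), $u_n\in\partial\psi(v_n)$. Apply Lemma 2.2(iii). □

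## 3. The Main Results

We work under the following conditions.

**Condition 3.1.** *The operator $F\colon C\to H$ is potential, with potential $f$.*

**Condition 3.2.** *The operator $F$ is $\mu$-strongly monotone and $L$-Lipschitz continuous on $C$, where $0<\mu<L$.*

**Algorithm 3.1.** *Fix $k\ge1$, $\tau>0$ and $\theta_1,\dots,\theta_k\in\mathbb R$. Let $y_{-k},\dots,y_0\in C$ be arbitrary. For $n\ge0$ proceed as follows.*

**Step 1.** *Form $t_n=y_n+\sum_{j=1}^k\theta_j(y_{n+1-j}-y_{n-j})$.*

**Step 2.** *Set $y_{n+1}=P_C(t_n-\tau Fy_n)$.*

Throughout, we put

$$\kappa=L/\mu,\qquad \eta=\tau L,\qquad \delta=1-\sum_j\theta_j,\qquad d_n=y_n-y_{n-1}.$$

When $k=2$ we write $\theta=\theta_1$ and $\beta=\theta_2$.

For $C=H\ne\{0\}$, the *worst-case convergence factor* of given parameters is

$$R=\sup\ \limsup_{n\to\infty}\|y_n-x^*\|^{1/n}.$$

The supremum runs over all starting points and all $F$ satisfying Conditions 3.1–3.2. We denote by $R_k(\kappa)$ the infimum of $R$ over all parameters. It is nonincreasing in $k$.

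We begin with five lemmas. The first measures progress along an average of the iterates.

**Lemma 3.1.** *Let $c_0\ge\dots\ge c_k\ge0$ have sum $1$, and let $x_n=\sum_{j=0}^kc_jy_{n-j}$. Then*

$$\tau\big(f(x_{n+1})-f(x_n)\big)+\langle y_{n+1}-t_n,x_{n+1}-x_n\rangle\le\frac\eta2\|x_{n+1}-y_n\|^2.\tag{7}$$

*Proof.* With $c_{k+1}=0$, the point

$$y_{n+1}-x_{n+1}+x_n=(1-c_0)y_{n+1}+\sum_{j=0}^k(c_j-c_{j+1})y_{n-j}$$

is a convex combination of points of $C$. Lemma 2.1 gives $\langle y_{n+1}-t_n+\tau Fy_n,x_{n+1}-x_n\rangle\le0$. Now use (4). □

In the next four lemmas $C=H$ and, after a translation, $x^*=0$. By Lemma 2.2(i), the iteration reads

$$t_n-y_{n+1}-\tau\mu y_n=\tau(L-\mu)u_n,\qquad u_n=\nabla\phi(y_n),\quad\phi\in\mathcal S.\tag{8}$$

Define

$$\Lambda(z)=(1-z)\Big(1-\sum_{j=1}^k\theta_jz^{-j}\Big),\qquad p_\lambda(z)=z^k\big(\tau\lambda-\Lambda(z)\big).\tag{9}$$

A geometric sequence $y_n=z^n$ satisfies $t_n-y_{n+1}=\Lambda(z)y_n$. Thus $p_\lambda$ is the characteristic polynomial of the method for $F=\lambda I$.

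Every real monic polynomial $p$ of degree $k+1$ with $p(1)>0$ equals $p_\mu$ for exactly one choice of parameters. Indeed, $\tau=p(1)/\mu$, and the $\theta_j$ are read from the quotient of $p(z)-p(1)z^k$ by $z-1$.

**Lemma 3.2.** *For $\lambda\in[\mu,L]$, all zeros of $p_\lambda$ have modulus at most $R$. Moreover, $R\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $R\le1-\sigma$ with $\sigma>0$, then*

$$\delta>-k\tau\mu\qquad\text{and}\qquad|\delta|\le(k+1)\tau\mu/\sigma.\tag{10}$$

*Proof.* For $F=\lambda I$ and equal starting points we have $y_n=\pi_n(\lambda)y_0$. Here $\pi_n$ is a polynomial of degree $n$ with $\pi_n(0)=1$, and

$$\sum_{n\ge0}\pi_n(\lambda)z^{-n}=\frac{z\big(z^k-\sum_j\theta_jz^{k-j}\big)}{p_\lambda(z)}.$$

By (9), the numerator and denominator have no common zero other than $0$. Hence $\limsup|\pi_n(\lambda)|^{1/n}$ is the largest modulus of a zero of $p_\lambda$, which proves the first claim.

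For $r>R$, Cauchy's estimates give $\max_{[\mu,L]}|\pi_n|=O(r^n)$. By Chebyshev's theorem this maximum is at least $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^n$, which proves the second claim.

Finally, if $z_j$ are the zeros of $p_\mu$, then

$$\frac{\delta+k\tau\mu}{\tau\mu}=\frac{p_\mu'(1)}{p_\mu(1)}=\sum_j\frac1{1-z_j}\in\Big(0,\frac{k+1}\sigma\Big].$$

This gives (10). □

The next lemma is a version of the multiplier criterion of [21, 10]. We prove the form that we need.

**Lemma 3.3.** *Let $0<\rho<1$. Let $P$ be a real polynomial of degree at most $k+1$, with $P(0)=1$ and no zeros in $|w|<1$. Put $\gamma=(\kappa-1)P(\rho)/\rho$, and assume that*

$$\Psi(w)=(1-\rho w)\Big(1+\frac{\gamma w}{P(w)}\Big)$$

*has nonnegative real part for $|w|<1$. Then the parameters defined by $p_\mu(z)=z^{k+1}P(\rho/z)$ satisfy $R\le\rho$.*

*Proof.* Put $v_n=y_n-u_n$ and $\psi_n=\phi(y_n)-\frac12\|u_n\|^2$. Inequality (5) gives

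$$0\le\psi_n\le\langle u_n,v_n\rangle,\qquad\psi_n-\psi_{n-1}\le\langle u_n,v_n-v_{n-1}\rangle.$$

Hence $\psi_n-\rho^2\psi_{n-1}\le\langle u_n,v_n-\rho^2v_{n-1}\rangle$. For fixed $r>\rho$ and all $N$, it follows that

$$\sum_{n=0}^Nr^{-2n}\langle u_n,v_n-\rho^2v_{n-1}\rangle\ge-\psi_{-1}.$$

For $|z|>\rho$ we have

$$\Psi(\rho/z)=\Big(1-\frac{\rho^2}{z}\Big)\frac{p_L(z)}{p_\mu(z)}=:\sum_{j\ge0}\Psi_jz^{-j}.$$

Regard (8) as a linear recursion with input $\{u_n\}$. Its transfer function is $1-p_L/p_\mu$, so

$$v_n-\rho^2v_{n-1}=e_n-\sum_{j=0}^n\Psi_ju_{n-j},$$

where $e_n$ is the contribution of the starting points. The zeros of $p_\mu$ lie in $|z|\le\rho$, and therefore $M^2=\sum_nr^{-2n}\|e_n\|^2$ is finite.

Since $\Psi(0)=1$, the minimum principle gives $\operatorname{Re}\Psi\ge c>0$ on $|w|=\rho/r$. Let $S_N=\sum_{n=0}^Nr^{-2n}\|u_n\|^2$. Parseval's identity for the truncated sequence $u_0,\dots,u_N,0,\dots$ shows that

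$$\sum_{n=0}^Nr^{-2n}\Big\langle u_n,\sum_{j=0}^n\Psi_ju_{n-j}\Big\rangle\ge cS_N.$$

Thus $cS_N\le M\sqrt{S_N}+\psi_{-1}$, and $\{S_N\}$ is bounded. Hence $\|u_n\|=O(r^n)$, and the linear recursion gives $\|y_n\|=O(r^n)$. Let $r\downarrow\rho$. □

We now place two zeros of $p_\mu$ at $\rho$ and $\rho^2$, as in the triple momentum method [20].

**Lemma 3.4.** *Let $q$ be a polynomial of degree at most $k-1$ with nonnegative coefficients, $q(0)=1$ and no zeros in $|w|\le1$. Suppose that $\gamma_0>0$ and*

$$\operatorname{Re}\Big(1-w+\frac{\gamma_0w}{(1-w)q(w)}\Big)\ge0\quad\text{for }|w|=1,\ w\ne1.\tag{11}$$

*Put $b=\sqrt{\gamma_0/(2q(1))}$ and $\rho=(1+b/\sqrt\kappa)^{-1}$. Then the parameters associated in Lemma 3.3 with $P(w)=(1-\rho w)(1-w)q(w)$ satisfy $R\le\rho$.*

*Proof.* Let $\Psi^0$ be the function in (11). The difference $\Psi^0(w)-b^2\frac{1+w}{1-w}$ is analytic on the closed disc and has nonnegative real part on the circle. Hence $\operatorname{Re}\Psi^0\ge0$ in the open disc. Also,

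$$\gamma\le2\kappa(1-\rho)^2q(1)/\rho=\rho\gamma_0.$$

Therefore $\Psi=(1-\rho)+(\rho-\gamma/\gamma_0)(1-w)+(\gamma/\gamma_0)\Psi^0$ has nonnegative real part, and Lemma 3.3 applies. □

Our lower bounds come from rotating orbits. Planar cycles and spirals were used for $k=1$ in [6, 8], and finite superpositions of spirals for Nesterov's method in [15]. For the exact two-step constant we use a continuous superposition.

**Lemma 3.5.** *Let $0<\rho<1$, and let $\nu$ be a probability measure with compact support in $(0,\pi)$. For $z=\rho e^{i\omega}$ define real functions of $\omega$ by*

$$\Lambda(z)-\tau\mu=X-iY,\qquad Z=X-\frac{X^2+Y^2}{\tau(L-\mu)},\qquad g=\frac YZ,$$

*and assume that $Z>0$ on the support of $\nu$. Then $R\ge\rho$ in each of the following cases.*

(i) *$H$ is infinite-dimensional and, for some $\alpha\in(0,1)$,*

$$\int(\cos j\omega-g\sin j\omega)\,d\nu\le(1-\alpha)\rho^j+\alpha\rho^{-j}\quad\text{for all }j\in\mathbb Z.\tag{12}$$

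(ii) *$\dim H\ge2$, $\nu$ is the point mass at $\omega=2\pi/K$ for an integer $K\ge3$, and $|g(\omega)|\le\tan(\omega/2)$.*

*Proof.* In case (ii), write $g=\tan\chi$ with $|\chi|\le\omega/2$. The left side of (12) is $\cos(j\omega+\chi)/\cos\chi\le1$, so (12) holds with $\alpha=1/2$.

In both cases we may identify the real Hilbert space $L^2(\nu;\mathbb C)$ with a subspace of $H$. The function $\zeta=\tau(L-\mu)/(X-iY)-1$ is pointwise a positive multiple of $1+ig$. Put

$$u_n=\frac{z^n}{\sqrt{\operatorname{Re}\zeta}},\qquad v_n=\zeta u_n,\qquad y_n=u_n+v_n,\qquad\alpha_n=\alpha\rho^{2n}.$$

By (12), $\langle u_m,v_n\rangle\le(1-\alpha)\rho^{2n}+\alpha\rho^{2m}$, with equality for $m=n$. This is (6), so $u_n=\nabla\phi(y_n)$ for some $\phi\in\mathcal S$ and all $n\ge0$. The identity $(X-iY)(1+\zeta)=\tau(L-\mu)$ gives (8). Finally, $\|y_n\|=\rho^n\|y_0\|>0$. □

We can now prove the convergence theorem for an arbitrary feasible set. Put

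$$\varphi_n=f(y_n)-f(x^*),\qquad D_n=\sum_{j=0}^{k-1}\|d_{n-j}\|^2,\qquad E_n=\tau\sum_{j=0}^k\varphi_{n-j}+D_n.$$

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Assume Conditions 3.1–3.2, and choose either*

(i) *$k=2$, $\ \theta=\frac14\kappa^{-1/5}$, $\ \beta=1-\theta-\frac14\kappa^{-3/5}$, $\ \tau=\frac{\theta}{2L}$, $\ T=c\kappa^{3/5}$; or*

(ii) *$k=3$, $\ \theta_1=\theta_2=\theta_3=\frac13(1-\kappa^{-1/2})$, $\ \tau=\frac1{3L}$, $\ T=c\kappa^{1/2}$.*

*Then the sequence generated by Algorithm 3.1 satisfies*

$$\frac{\tau\mu}2\|y_n-x^*\|^2\le E_n\le T\Big(1-\frac1T\Big)^nE_0\quad\text{for all }n\ge0.$$

*Proof.* In the first two steps we construct numbers $\Gamma_n$ such that

$$0\le\Gamma_n\le3E_n,\qquad\Gamma_{n+1}+\frac\delta{18}D_{n+1}\le\Gamma_n.\tag{13}$$

**Step 1.** *Case* (i). Here $\beta\ge\frac12$, $1-\beta\le2\theta$ and $\theta^3=\delta/16$. Apply Lemma 3.1 with the weights $(1,1,\beta)/(2+\beta)$, and put

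$$K_n=\frac{1+\theta+\beta^2}2\|d_n\|^2+\beta(1+\theta)\langle d_n,d_{n-1}\rangle+\beta^2\|d_{n-1}\|^2,$$

$$W_n=\frac{\beta\theta}2\|d_n-d_{n-1}\|^2+\frac\delta2\|d_n+d_{n-1}\|^2+\frac{\beta\delta}2D_n.$$

Then $0\le K_n\le2D_n$. Expanding and using $\theta+\beta+\delta=1$, we find

$$\langle d_{n+1}-\theta d_n-\beta d_{n-1},\ d_{n+1}+d_n+\beta d_{n-1}\rangle=K_{n+1}-K_n+W_{n+1}.$$

Let $\Gamma_n=(2+\beta)\tau(f(x_n)-f(x^*))+K_n$. Multiplying (7) by $2+\beta$ gives

$$\Gamma_{n+1}-\Gamma_n+W_{n+1}\le\frac{\eta\|d_{n+1}-\beta d_n\|^2}{2(2+\beta)}\le\frac\theta4\|d_{n+1}-d_n\|^2+\frac\delta{16}\|d_n\|^2.$$

Since $W_{n+1}\ge\frac\theta4\|d_{n+1}-d_n\|^2+\frac\delta4D_{n+1}$, the second part of (13) follows. The first part follows from the convexity of $f$.

**Step 2.** *Case* (ii). Put $\vartheta=1-\delta$, $\ \bar d_n=\frac13(d_n+d_{n-1}+d_{n-2})$ and

$$W_n=D_n-3\vartheta\|\bar d_n\|^2=3\delta\|\bar d_n\|^2+\sum_{j=0}^2\|d_{n-j}-\bar d_n\|^2.$$

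Then $\delta D_n\le W_n\le D_n$. We have

$$3d_n-2\vartheta d_{n-1}-\vartheta d_{n-2}=3\delta\bar d_n+3(d_n-\bar d_n)-2\vartheta(d_{n-1}-\bar d_n)-\vartheta(d_{n-2}-\bar d_n).$$

By the Cauchy–Schwarz inequality, the squared norm of this vector is at most $17W_n$.

Apply Lemma 3.1 with the weights $(3,\vartheta,\vartheta,\vartheta)/(3+3\vartheta)$. Here

$$y_{n+1}-t_n=d_{n+1}-\vartheta\bar d_n,\qquad x_{n+1}-x_n=\frac{d_{n+1}+\vartheta\bar d_n}{1+\vartheta},$$

$$x_{n+1}-y_n=\frac{3d_{n+1}-2\vartheta d_n-\vartheta d_{n-1}}{3+3\vartheta}.$$

As $\eta=\frac13$, multiplying (7) by $3+3\vartheta$ gives

$$(3+3\vartheta)\tau\big(f(x_{n+1})-f(x_n)\big)+3\|d_{n+1}\|^2-3\vartheta^2\|\bar d_n\|^2\le\frac{17}{18}W_{n+1}.$$

Since $3\vartheta^2\|\bar d_n\|^2\le D_n-W_n$, (13) holds with

$$\Gamma_n=(3+3\vartheta)\tau\big(f(x_n)-f(x^*)\big)+3\|d_n\|^2+2\|d_{n-1}\|^2+\|d_{n-2}\|^2-W_n.$$

**Step 3.** *Summation of the errors.* In both cases, (13) yields

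$$\sum_{n\ge N}D_n\le\frac{55}\delta E_N\quad\text{for all }N\ge0.\tag{14}$$

Put $m_n=\sum_j\theta_j(y_n-y_{n-j})$ and $G_n=\langle m_n,y_n-x^*\rangle+\frac\delta2\|y_n-x^*\|^2$. Then $\|m_n\|^2\le3D_n$ and $y_{n+1}-t_n=m_{n+1}-m_n+\delta d_{n+1}$. By (4), Lemma 2.1 and $\eta\le1$,

$$\begin{aligned}\tau\varphi_{n+1}&\le-\langle y_{n+1}-t_n,y_{n+1}-x^*\rangle+\tfrac12\|d_{n+1}\|^2\\&\le G_n-G_{n+1}+\langle m_n,d_{n+1}\rangle+\tfrac12\|d_{n+1}\|^2\\&\le G_n-G_{n+1}+\tfrac32D_n+D_{n+1}.\end{aligned}$$

Young's inequality gives $-\frac3{2\delta}D_n\le G_n\le\frac3{2\delta}D_n+\frac{2\delta}\mu\varphi_n$, and $D_n\to0$ by (14). Summing over $n\ge N$, we obtain

$$\tau\sum_{n>N}\varphi_n\le\Big(\frac{139}\delta+\frac{2\delta}{\tau\mu}\Big)E_N.$$

Each $\varphi_n$ occurs at most four times in $S_N=\sum_{n\ge N}E_n$. Hence, for a suitable absolute constant $c$,

$$S_N\le\Big(\frac{615}\delta+\frac{8\delta}{\tau\mu}\Big)E_N\le TE_N.$$

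Thus $S_{N+1}=S_N-E_N\le(1-1/T)S_N$, and $E_n\le S_n\le T(1-1/T)^nE_0$. □

Next, we show that the exponent $3/5$ is exact. The lower bound on $R$ covers every step size and all real $\theta$ and $\beta$.

**Theorem 3.2.** *Let $C=H$ and $\dim H\ge2$. Then*

$$\Big(\frac{128}{27}\Big)^{1/5}\le\liminf_{\kappa\to\infty}\kappa^{3/5}\big(1-R_2(\kappa)\big)\le\limsup_{\kappa\to\infty}\kappa^{3/5}\big(1-R_2(\kappa)\big)\le\Big(\frac{512}{27}\Big)^{1/5}.$$

*If $H$ is infinite-dimensional, then*

$$\lim_{\kappa\to\infty}\kappa^{3/5}\big(1-R_2(\kappa)\big)=\Big(\frac{128}{27}\Big)^{1/5}.$$

*Proof.* For fixed $s>0$, put $h=\kappa^{-1/5}$, $\sigma=sh^3$ and $\rho=1-\sigma$. All estimates are for $h\to0$.

**Step 1.** *If $s^5<128/27$, then $R_2(\kappa)\le\rho$ for large $\kappa$.*

The assumption allows us to choose $a>\frac32s^2$ with $sa^2<\frac{32}3$. In Lemma 3.3 take

$$P(w)=(1-w)(1-rw)(1+cw),\qquad r=\rho^2,\quad c=1-ah.$$

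Then $\gamma\sim6s^2h$, and partial fractions give

$$\Psi(w)=1-\rho w+\frac\gamma2\Big(A\frac{1+w}{1-w}+B\frac{1+rw}{1-rw}-(A+B)\frac{1-cw}{1+cw}\Big),$$

where $A=\frac1{(1+\rho)(1+c)}$ and $B=\frac\rho{(1+\rho)(r+c)}$ both tend to $\frac14$.

The term $A\frac{1+w}{1-w}$ has positive real part in the disc, and the remaining terms are analytic on the closed disc. It suffices to check that their sum has nonnegative real part on the circle. With $u=1-\operatorname{Re}w\in[0,2]$, this means

$$\sigma+\rho u+\frac{N_1}{(1-r)^2+2ru}\ge\frac{N_2}{(1+c)^2-2cu}=:V(u),\tag{15}$$

where

$$N_1=\frac\gamma2B(1-r^2)\sim3s^3h^4,\qquad N_2=\frac\gamma2(A+B)(1-c^2)\sim3s^2ah^2.$$

The function $V$ is increasing and convex, with $V(h)\sim\frac34s^2ah^2$ and $V(2)\to3s^2/a<2$. For small $h$ we thus have $V(u)\le\rho u$ at $u=h$ and $u=2$, and hence on $[h,2]$.

For $u\in[0,h]$, put $U=u+2\sigma^2$. The left side of (15) is at least

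$$\rho U+\frac{N_1}{2U}\ge\sqrt{2\rho N_1}\sim\sqrt{6s^3}\,h^2.$$

This exceeds $V(h)$ for small $h$, because $sa^2<\frac{32}3$. So (15) holds, and Lemma 3.3 proves the claim.

In the remaining steps $s>0$ is arbitrary, and we suppose that parameters with $R<\rho$ exist along a sequence $\kappa\to\infty$. We show that $s^5\le512/27$, and that $s^5\le128/27$ in infinite dimensions.

**Step 2.** *Linear problems impose the estimates*

$$\begin{gathered}-2\eta h^5<\delta=O(\eta h^2),\qquad-O(h^2)\le\beta<1,\\ \frac{s^2h}4\le\eta\le(4+o(1))(1-\beta),\qquad\delta\le(1+\beta)\sigma+\frac{\eta h^2}s+O(h^6).\end{gathered}\tag{16}$$

Indeed, $\tau\mu=\eta h^5$, so the first estimate is (10). We have

$$p_\lambda(z)=(z-1)^2(z+\beta)+\delta z(z-1)+\tau\lambda z^2.$$

By Lemma 3.2, its zeros $z_1,z_2,z_3$ lie in $|z|<\rho$ for $\lambda\in[\mu,L]$. Their product is $-\beta$, so $|\beta|<1$.

The inequality $p_L(-1)<0$ reads $\eta+2\delta<4(1-\beta)$. This gives the upper bound on $\eta$, and in particular $\eta=O(1)$. For $\lambda=L$ we also have

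$$0<\prod_{j<l}(1-z_jz_l)=(1+\beta)\delta+\beta\eta,$$

which gives $\beta\ge-O(h^2)$. For $\lambda=\mu$,

$$\frac{1+\beta+\delta+\tau\mu}{\tau\mu}=\frac{p_\mu''(1)}{2p_\mu(1)}=\sum_{j<l}\frac1{(1-z_j)(1-z_l)}\le\frac3{\sigma^2},$$

which gives the lower bound on $\eta$. The last estimate follows from $0<p_\mu(\rho)=\sigma^2(\rho+\beta)-\delta\rho\sigma+\tau\mu\rho^2$.

**Step 3.** *Expansion of the function $g$ of Lemma 3.5.*

Let $\omega=\xi h$, with $\xi$ in a fixed compact subset of $(0,\infty)$, and let $z=\rho e^{i\omega}$. We have $\Lambda(z)=(2-z-z^{-1})(1+\beta z^{-1})-\delta(1-z^{-1})$ and, with real error terms,

$$2-z-z^{-1}=\omega^2+O(h^4)+i\big(2\sigma\omega+O(h^6)\big),\qquad z^{-1}=1+O(h^2)-i\big(\omega+O(h^3)\big).$$

Consequently,

$$X=(1+\beta)\omega^2+O(h^4),\qquad Y=\beta\omega^3+\delta\omega-2(1+\beta)\sigma\omega+O(h^5).$$

By (16), $X/\eta=O(h)$ and $Y=O(h^3)$. Hence $Z>0$ and $g=Y/X+Y/\eta+O(h^3)$. As $\delta/\eta$ and $\sigma/\eta$ are $O(h^2)$, we get, uniformly in $\xi$,

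$$g=\frac{\beta\omega+\delta/\omega}{1+\beta}-\frac{2\sigma}\omega+\frac{\beta\omega^3}\eta+O(h^3).\tag{17}$$

**Step 4.** *For every $\ell>\sqrt{512/(27s^5)}-1$ there are $0<\xi_1<\xi_2$ such that, along a subsequence,*

$$-O(h^2)\le g(\omega)\le\frac\omega2+\frac{\ell\sigma}\omega\quad\text{for all }\omega\in J=[\xi_1h,\xi_2h].\tag{18}$$

The left inequality follows directly from (16) and (17). The same formulas give

$$\frac{\omega g-\omega^2/2}{h^3}\le\frac{2\eta/s-(1-\beta)\xi^2}{2(1+\beta)h}+\frac{h\xi^4}\eta-s+O(h).$$

We must make the right side at most $\ell s$. After passing to a subsequence, there are two cases.

*Case 1:* $(1-\beta)/h\to\infty$. By (16), the right side tends to $-\infty$, uniformly for $\xi^2\in[16/s,17/s]$.

*Case 2:* $(1-\beta)/h$ is bounded. Then $\beta\to1$, and by (16) we may assume that $\eta/h\to b\in(0,\infty)$. The right side is at most

$$\frac b{2s}-\frac{b\xi^2}{16}+\frac{\xi^4}b-s+o(1).$$

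At $\xi^2=b^2/32$ the main term equals

$$\frac b{2s}-\frac{b^3}{1024}-s\le\sqrt{\frac{512}{27s^3}}-s<\ell s,$$

where we maximized over $b>0$. The strict inequality persists on an interval around this $\xi$, and (18) follows.

**Step 5.** *We have $s^5\le512/27$.*

Otherwise we may take $\ell=0$. For small $h$, the interval $J$ contains a point $\omega=2\pi/K$ with an integer $K\ge3$, and there $|g|\le\omega/2$. Lemma 3.5(ii) gives $R\ge\rho$, a contradiction.

**Step 6.** *If $H$ is infinite-dimensional, then $s^5\le128/27$.*

Otherwise we may take $\ell\in(0,1)$. Fix $0<\alpha<(1-\ell)/2$, and let $\nu$ be the uniform distribution on $J$. Denote the left and right sides of (12) by $I_j$ and $\Theta_j$. Then $I_0=\Theta_0=1$ and

$$\Theta_j\ge\max\{\alpha,\,1-|j|\sigma\}.$$

We check that $I_j\le\Theta_j$ for all $j\ne0$ once $h$ is small.

For $j=-1$, (18) gives $I_{-1}\le1+\ell\sigma+O(h^4)$, whereas $\Theta_{-1}\ge1+(1-2\alpha)\sigma$.

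Let $j\notin\{0,-1\}$ and $|j|\xi_2h\le1$, and put $x=|j|\omega\le1$. Then $\cos j\omega\le1-\frac{11}{24}x^2$. By (18), the term $-g\sin j\omega$ is at most $O(h)x^2$ for $j\ge1$, and at most $(\frac14+O(h))x^2$ for $j\le-2$. Hence

$$I_j\le1-\tfrac16j^2\xi_1^2h^2\le1-|j|\sigma\le\Theta_j.$$

Finally, let $|j|\xi_2h>1$, and put $x=|j|(\xi_2-\xi_1)h/2$. Then $x\ge x_0=(\xi_2-\xi_1)/(2\xi_2)$. Since $g=O(h)$, integration gives

$$I_j\le\frac{|\sin x|}x+O(h),$$

uniformly in $j$. If $x\ge2/\alpha$, then $I_j\le\alpha\le\Theta_j$. If $x<2/\alpha$, then $\Theta_j\ge1-O(h^2)$, while $\sup_{x\ge x_0}|\sin x|/x<1$.

Thus (12) holds, and Lemma 3.5(i) gives $R\ge\rho$, a contradiction. Steps 1, 5 and 6 prove the theorem. □

**Remark 3.1.** In Case 1 of Step 4 we may take $\ell=0$ for every $s>0$, so that case is always contradictory. Hence, when $\dim H\ge2$, all two-step parameters of complexity $O(\kappa^{3/5})$ satisfy $\beta\to1$ and $\theta\to0$. Almost all the inertia must be placed on the older displacement.

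We turn to three or more steps.

**Theorem 3.3.** *Let $C=H$. There are numbers $b_k\ge2/\sqrt5$, independent of $\kappa$ and $H$, with $b_k\ge1-O(k3^{-k})$, such that for all $k\ge3$ and $\kappa>1$,*

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le R_k(\kappa)\le\Big(1+\frac{b_k}{\sqrt\kappa}\Big)^{-1}.$$

*If $H$ is infinite-dimensional, the left side can be replaced by $1-\kappa^{-1/2}$.*

*Proof.* The left inequality is contained in Lemma 3.2. Below, $w=e^{i\omega}\ne1$.

**Step 1.** *Three steps.* Take $q(w)=1+\frac25w+\frac15w^2$, whose zeros have modulus $\sqrt5$. A direct computation gives

$$\operatorname{Re}\frac w{(1-w)q(w)}=-\frac{1-\cos\omega}{5|q(w)|^2},\qquad|q(w)|^2=\frac45\Big(\cos\omega+\frac35\Big)^2+\frac{64}{125}.$$

So (11) holds with $\gamma_0=64/25$. Since $q(1)=8/5$, Lemma 3.4 gives $b=2/\sqrt5$. This value is available for every $k\ge3$.

**Step 2.** *Many steps.* Let $k$ be large, $c=\frac13+3k3^{-k}\le\frac12$ and $q(w)=\sum_{j<k}(cw)^j$. Then $1/q(w)=(1-cw)\sum_{l\ge0}(cw)^{kl}$. Using

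$$\operatorname{Re}\frac{w^{j+1}}{1-w}=-\frac12-\sum_{m=1}^j\cos m\omega,$$

we see that the terms with $l\ge1$ contribute at most $2\sum_{l\ge1}kl\,c^{kl}\le3kc^k$ in absolute value. Therefore

$$\operatorname{Re}\frac w{(1-w)q(w)}\ge\frac{3c-1}2-c(1-\cos\omega)-3kc^k.$$

Since $(3c)^k\to1$, we have $6kc^k\le3c-1$ for large $k$. Thus (11) holds with $\gamma_0=1/c$, and Lemma 3.4 gives $b^2\ge\frac{1-c}{2c}=1-O(k3^{-k})$.

**Step 3.** *The infinite-dimensional lower bound.* This bound is due to Drori and Taylor [4]. We give a version with a single operator, as the definition of $R$ requires.

Normalize $L=1$, put $\rho=1-\sqrt\mu$, and let $e_0,e_1,\dots$ be orthonormal. Let $Q$ be the closed convex hull of the vectors

$$a_j=\sqrt\mu\,\rho^{j+1}e_j-\mu\sum_{m>j}\rho^me_m,\qquad j\ge0.$$

The operator $Fy=\mu y+P_Q((1-\mu)y)$ satisfies Conditions 3.1–3.2, and $F0=0$ because $0\in Q$.

Suppose that $\langle y,e_m\rangle=\rho^m$ for all $m\ge n$. Let $u$ be the projection of $(1-\mu)y$ onto the convex hull of $a_0,\dots,a_n$, and put $v=(1-\mu)y-u$. Then $\langle v,e_m\rangle=\rho^m$ for $m>n$, and $\langle v,e_n\rangle\ge\rho^{n+1}$. For $j>n$ this gives

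$$\langle v,a_j\rangle=\frac{\sqrt\mu\,\rho^{2j+1}}{1+\rho}\le\frac{\sqrt\mu\,\rho^{2n+3}}{1+\rho}\le\langle v,a_n\rangle\le\langle v,u\rangle.$$

By Lemma 2.1, $u=P_Q((1-\mu)y)$, so $\langle Fy,e_m\rangle=0$ for $m>n$.

Take all starting points equal to $\sum_m\rho^me_m$. By induction, $\langle y_n,e_m\rangle=\rho^m$ for $m\ge n$. Hence $\|y_n\|\ge\rho^n$. □

The last theorem identifies the distributions of inertia that allow acceleration.

**Theorem 3.4.** *Let $C=H$ and $\dim H\ge2$. Let $a_1>0$ and $a_2,\dots,a_k\ge0$ have sum $1$, and put $\Delta=\sum_jj(j-2)a_j$.*

(i) *If $\Delta\ge0$, there are parameters with $\theta_j\to a_j$ as $\kappa\to\infty$ and $\liminf\sqrt\kappa\,(1-R)>0$.*

(ii) *If $\Delta<0$, all parameters with $\theta_j\to a_j$ as $\kappa\to\infty$ satisfy $\limsup\kappa(1-R)<\infty$.*

*Proof.* Put $M=\sum_jja_j$.

(i) The polynomial $q(w)=(1-\sum_ja_jw^j)/(1-w)$ has nonnegative coefficients and $q(0)=1$. It has no zeros in $|w|\le1$, because $a_1>0$.

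For $w=e^{i\omega}$, the real part of $w/((1-w)q(w))$ extends to a smooth even function of $\omega$. Taylor expansion shows that its value at $0$ is $\Delta/(2M^2)\ge0$. It is therefore bounded below by a constant multiple of $-(1-\cos\omega)$, and (11) holds for some $\gamma_0>0$.

Lemma 3.4 gives the rate. As $\kappa\to\infty$, the corresponding $p_\mu$ tends to $(z-1)(z^k-\sum_ja_jz^{k-j})$, so $\theta_j\to a_j$.

(ii) Suppose that $\kappa(1-R)\to\infty$ along a sequence. By (10), $|\delta|+\tau\mu=o(\eta)$. The sum of the zeros of $p_L$ is $1+\theta_1-\eta$, so $\eta$ is bounded. We can therefore choose $\omega=2\pi/K\to0$, with integer $K$, such that $|\delta|+\tau\mu=o(\omega^2)$ and $\omega^2=o(\eta)$. At $z=e^{i\omega}$,

$$\Lambda(z)=\delta(1-z)+|1-z|^2\sum_j\theta_j\big(1+z^{-1}+\dots+z^{1-j}\big).$$

In the notation of Lemma 3.5, this gives $Z\sim X\sim M\omega^2$ and

$$\frac g\omega\to\frac{\sum_jj(j-1)a_j}{2M}=\frac12+\frac\Delta{2M}\in\Big[0,\frac12\Big).$$

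Fix a large $\kappa$ in the sequence. The inequalities $Z>0$ and $|g|<\omega/2$ persist at $z=\rho e^{i\omega}$ for all $\rho$ close to $1$. Lemma 3.5(ii) gives $R\ge1$, a contradiction. □

**Remark 3.2.** If $\dim H\ge3$, all our lower bounds on $R$ remain valid when the starting points are required to be equal. Only Lemma 3.5 used unequal ones, and one extra coordinate removes this need.

To see this, we may assume that $\pi_n(\lambda)\to0$ for all $\lambda\in[\mu,L]$, since otherwise $R\ge1$. In the proof of Lemma 3.5, replace $y_n$ by $0$ for $n\le0$. Redefine $u_n$ by the first equation in (8), and put $v_n=y_n-u_n$. Only the data with $n\le k$ change. So (6) can fail only for $m\ne n$ with $\min\{m,n\}\le k$, and only by a bounded amount.

As $\deg\pi_n=n$, there is $\vartheta\in(0,1)$ for which the numbers $\pi_n=\pi_n(\mu+\vartheta(L-\mu))$ are nonzero and pairwise distinct. Append the coordinates $N\vartheta\pi_n$ to $u_n$ and $N(1-\vartheta)\pi_n$ to $v_n$, and add $\frac12N^2\vartheta(1-\vartheta)\pi_n^2$ to $\alpha_n$. This adds the slack $\frac12N^2\vartheta(1-\vartheta)(\pi_m-\pi_n)^2$ to (6).

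On the exceptional pairs $|\pi_m-\pi_n|$ is bounded away from zero, so (6) holds for large $N$. Lemma 2.3 then gives an orbit with equal starting points whose convergence factor is at least $\rho$.

## 4. Conclusions

We have determined the order of complexity of the multi-step heavy-ball method with constant parameters, for potential, strongly monotone and Lipschitz continuous operators in dimension at least two. The known order $\kappa$ for one inertial step falls to $\kappa^{3/5}$ for two steps and to the optimal $\kappa^{1/2}$ for three or more. The upper bounds hold on arbitrary closed convex sets, with one projection and one feasible evaluation per iteration. For unconstrained problems in infinite dimensions we also found the exact two-step constant. We have not determined this constant in a fixed finite dimension, nor the exact constant for a fixed $k\ge3$.
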